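# Logconcave Interpolation of Joint Distribution Functions in Probabilistic Constrained Programming with Cumulative Poisson, Geometric and Binomial Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate Poisson, binomial and geometric c.d.f.'s have logconcave interpolations given by incomplete gamma, incomplete beta and exponential functions. We construct multivariate versions of these functions that interpolate the joint c.d.f. of the cumulative sums $X_1,\ X_1+X_2,\dots$ of independent variables. For Poisson and geometric terms with arbitrary parameters, they are logconcave on the nonnegative orthant. For binomial terms with a common success probability and at least two trials each, they are logconcave on an explicit polyhedron. In each case we prove a stronger inequality, which also bounds the distance between the continuous and integer optima of a penalized problem. The same method shows that a driftless subordinator with arbitrarily small jumps satisfies this inequality in its time variables if and only if its Lévy measure has a nonincreasing density.

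**Keywords:** Probabilistic constraints, logconcavity, incomplete gamma function, incomplete beta function, gamma process, L-convexity.

**AMS subject classification:** 90C15, 60E15, 33B20, 60G51

## 1 Introduction

The problem studied here is

$$\begin{array}{rl}\min & c^Tx\\ \text{subject to} & \mathbf P(Tx\ge\xi)\ge p\\ & Ax\ge b,\quad x\ge 0,\end{array}\tag{1}$$

where $0<p<1$ and the components of $\xi$ are cumulative sums

$$\xi_j=X_1+\dots+X_j,\qquad j=1,\dots,r,\tag{2}$$

of nonnegative integer valued random variables. In production planning, $X_j$ is the demand of period $j$, and the constraint limits the probability of a shortage in any period.

Dentcheva, Prékopa and Ruszczyński (2000) treated integer valued right hand sides by means of $p$-efficient points and discrete concavity. Liu and Prékopa (2005) replaced each univariate c.d.f. by a smooth logconcave function that agrees with it at the integers. In the Poisson case this function is

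$$\int_\lambda^\infty \frac{x^y}{\Gamma(y+1)}e^{-x}\,dx .\tag{3}$$

Their proofs, like that of Prékopa (1995), rest on the theorem of Burridge (1982) that truncating a logconcave density reduces its variance. Further univariate results are due to Finner and Roters [5] and Karp [9]. For dependent partial sums, Liu and Prékopa constrain the product of the marginal c.d.f.'s, which is only a lower bound for the probability.

We ask whether their logconcavity theorems hold for the joint c.d.f. itself. It is known that (3) is the c.d.f. of a shifted first passage time of the gamma process (see Ilienko [7]). The passage times over several levels therefore give a natural multivariate version of (3). We show that it has the following property. Throughout, vectors in $\mathbf R^r$ are given an additional component with index $0$ and value $0$.

**Definition 1.1.** *Vectors $d,d'\in\mathbf R^r$ are similarly ordered if $(d_i-d_j)(d'_i-d'_j)\ge0$ for $0\le i,j\le r$. A positive continuous function $F$ on a convex set $D$ is L-logconcave if*

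$$F(y)F(y+d+d')\le F(y+d)F(y+d')\tag{4}$$

*whenever $d,d'$ are similarly ordered and the four points are in $D$.*

This is a form of the $L^\natural$-concavity of $\ln F$ in the sense of Murota [14]. The choice $d=d'$ shows that $F$ is logconcave. The choice $d=(z-y)\vee0$, $d'=(z-y)\wedge0$, with componentwise maximum and minimum, gives

$$F(y)F(z)\le F(y\vee z)F(y\wedge z).\tag{5}$$

All our domains are defined by inequalities of the type $y_j-y_i\le b_{ij}$. Such a set contains $y+d$ and $y+d'$ whenever it contains $y$ and $y+d+d'$, because their coordinate differences lie between those of the latter two points.

At lattice points, inequalities of this kind follow from the four functions theorem [2], as in the work of Halikias, Klartag and Slomka [6] on an inequality of Klartag and Lehec [10]. They yield piecewise loglinear interpolations, for which we claim no novelty. Leake and Mohammadi Yekta [11] recently obtained logconcavity results for lattice point counts of totally unimodular polytopes. These results concern integer arguments. Real arguments bring in gamma densities of shape less than one, which are not logconcave. Prékopa's theorem on logconcave measures does not apply either, since two passage times coincide with probability strictly between 0 and 1. For a single passage time, logconcavity of the survival function was studied in reliability theory [1], [17]. We have not found the multivariate question in the literature.

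Section 2 states the results for the special distributions and applies them to problem (1). Section 3 proves a general inequality, derives these results, and characterizes the subordinators for which (4) holds. Section 4 contains examples.

## 2 The case of cumulative Poisson, geometric and binomial random variables

Let $\gamma(t)$, $t\ge0$, be the gamma process. It starts at $0$, has independent increments, and its increment over an interval of length $\theta$ has density $s^{\theta-1}e^{-s}/\Gamma(\theta)$. Thus $\gamma(1),\gamma(2),\dots$ are the points of a Poisson process of rate one.

### 2.1 Poisson and geometric random variables

Let $L_1,\dots,L_r\ge0$ be independent of each other and of $\gamma$, and put $\Lambda_j=L_1+\dots+L_j$. Let $X_1,\dots,X_r$ be independent, where $X_j$ is mixed Poisson with random parameter $L_j$. A constant $L_j$ gives the Poisson distribution. An exponential $L_j$ with mean $q_j/(1-q_j)$ gives the geometric probabilities $(1-q_j)q_j^k$, $k\ge0$. Define

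$$F(y)=\mathbf P\big(\gamma(y_j+1)>\Lambda_j,\ j=1,\dots,r\big).\tag{6}$$

We may realize $\xi_j$ as the number of points $\gamma(1),\gamma(2),\dots$ in $[0,\Lambda_j]$. Hence $F(y)=\mathbf P(\xi\le y)$ for $y\in\mathbf Z_+^r$. For $r=1$, formula (6) reduces to (3) in the Poisson case and to $1-q_1^{y+1}$ in the geometric case.

**Theorem 2.1.** *If each $L_j$ is constant or has a logconcave density, then the function (6) is L-logconcave, and in particular logconcave, on $\mathbf R^r_+$.*

Poisson and geometric terms with arbitrary parameters may thus occur together. In the Poisson case, for $0\le y_1<\dots<y_r$, the function (6) is the multivariate incomplete gamma function

$$\int_{\substack{0<x_1<\dots<x_r\\ x_j>\Lambda_j,\ j=1,\dots,r}}\frac{x_1^{y_1}}{\Gamma(y_1+1)}\prod_{j=2}^r\frac{(x_j-x_{j-1})^{y_j-y_{j-1}-1}}{\Gamma(y_j-y_{j-1})}\,e^{-x_r}\,dx .$$

**Remark.** Differentiating the logarithm of this integral twice gives a matrix form of Burridge's inequality. Let $G_1,\dots,G_r$ be independent gamma variables of unit scale, the first having shape at least one. Then conditioning on $G_1+\dots+G_j>\Lambda_j$ for all $j$, with constant $\Lambda_j$, decreases the covariance matrix of $(\ln G_1,\dots,\ln G_r)$ in the semidefinite order. Section 4.2 shows that this fails for other convex events.

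### 2.2 Binomial random variables

Let the $X_j$ be independent binomial variables with parameters $(n_j,q)$, $0<q<1$. Put $N_j=n_1+\dots+n_j$ and $\rho=q/(1-q)$, and let $\gamma'$ be an independent copy of $\gamma$. For $0\le y_j\le N_j$ define

$$F(y)=\mathbf P\big(\gamma(y_j+1)>\rho\,\gamma'(N_j-y_j),\ j=1,\dots,r\big).\tag{7}$$

Placing successes at the times $\gamma(k)/q$ and failures at the times $\gamma'(k)/(1-q)$ produces Bernoulli trials. We have $\xi_j\le y_j$ exactly when $N_j-y_j$ failures occur before success number $y_j+1$. So (7) agrees with $\mathbf P(\xi\le y)$ at integer points. For $r=1$ it is the incomplete beta function used in [12].

**Theorem 2.2.** *If all $n_j\ge2$, then the function (7) is L-logconcave on*

$$D=\{y\in\mathbf R^r_+\mid y_j-y_{j-1}\le n_j-1,\ j=1,\dots,r\}.$$

At a nonnegative integer point outside $D$, some inequality $\xi_j\le y_j$ is automatic or follows from the preceding one. We make no assertion outside $D$.

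If a fixed total demand $n\ge1$ is spread randomly over the periods, this restriction is unnecessary. Let $(X_1,\dots,X_{r+1})$ be multinomial with $n$ trials and positive probabilities $q_1,\dots,q_{r+1}$. Put $Q_j=q_1+\dots+q_j$ and

$$F(y)=\mathbf P\big(\gamma(y_j+1)>Q_j\,\gamma(n+1),\ j=1,\dots,r\big).\tag{8}$$

The ratios $\gamma(k)/\gamma(n+1)$, $k=1,\dots,n$, are uniform order statistics. Hence (8) also agrees with $\mathbf P(\xi\le y)$ at integer points.

**Theorem 2.3.** *The function (8) is L-logconcave on $[0,n]^r$.*

### 2.3 Relations between the convex and the discrete problem

Under the assumptions of Theorem 2.1, problem (1) is equivalent to

$$\begin{array}{rl}\min & c^Tx\\ \text{subject to} & \ln F(y)\ge\ln p\\ & Tx\ge y,\quad y\in\mathbf Z_+^r\\ & Ax\ge b,\quad x\ge0.\end{array}\tag{9}$$

Let $F_j(y_j)=\mathbf P(\gamma(y_j+1)>\Lambda_j)$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, replacing $\mathbf Z^r_+$ by $\mathbf R^r_+$ in (9) gives a convex programming problem. Moreover, $F(y)\ge\prod_jF_j(y_j)$ for all real $y\ge0$.*

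*Proof.* The first assertion is immediate. Apply (5) to $(y_1,\dots,y_k,M,\dots,M)$ and to the vector whose component $k+1$ is $y_{k+1}$ and whose other components are $M$. Letting $M\to\infty$ and using induction on $k$ gives the second assertion. □

Thus (4) gives both convexity and, for the sums (2), the product inequality of [12] at real arguments.

### 2.4 Local search

Let $F$ and its domain be as in one of Theorems 2.1–2.3. Let $\mathcal Y$ be a nonempty bounded subset of the domain, defined by inequalities $y_j-y_i\le b_{ij}$ with integer $b_{ij}$. These can express bounds on cumulative production and on the production of each period. For $a\in\mathbf R^r$ and $\alpha\ge0$, consider the penalized objective

$$g(y)=a^Ty-\alpha\ln F(y).$$

An integer minimizer $z$ of $g$ also minimizes $a^Ty$ over the integer points of $\mathcal Y$ with $F(y)\ge F(z)$, although not every prescribed level $p$ is reached in this way. Let $\mathbf 1_S$ be the indicator vector of $S\subseteq\{1,\dots,r\}$.

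**Theorem 2.4.** *(a) An integer point $z\in\mathcal Y$ minimizes $g$ over $\mathcal Y\cap\mathbf Z^r$ if no point $z\pm\mathbf 1_S\in\mathcal Y$ has a smaller value.*

*(b) If $\bar y$ minimizes $g$ over $\mathcal Y$, then some minimizer $z$ over $\mathcal Y\cap\mathbf Z^r$ satisfies $\max_j|z_j-\bar y_j|<r$.*

Given (4), these are standard arguments of discrete convex analysis [13], [14].

*Proof.* (a) Suppose a better integer point exists, and let $z+d$ be one nearest to $z$ in the $\ell_1$ norm. If $d$ has a positive component, let $S$ index its largest components. Then $\mathbf 1_S$ and $d-\mathbf 1_S$ are similarly ordered, so

$$g(z+\mathbf 1_S)+g(z+d-\mathbf 1_S)\le g(z)+g(z+d).$$

By the choice of $d$ we have $g(z+d-\mathbf 1_S)\ge g(z)$. Hence $g(z+\mathbf 1_S)<g(z)$. If $d\le0$, use the smallest components and $-\mathbf 1_S$.

(b) The set $\mathcal Y$ contains the integer point $\lfloor\bar y\rfloor$. Let $z=\bar y+d$ be an integer minimizer nearest to $\bar y$, and suppose $d_j\ge r$. When $d_0=0,d_1,\dots,d_r$ are sorted, two consecutive nonnegative values differ by at least one. Let $S$ index the values above this gap. By (4),

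$$g(\bar y+\mathbf 1_S)+g(z-\mathbf 1_S)\le g(\bar y)+g(z).$$

So $z-\mathbf 1_S$ is a nearer integer minimizer, a contradiction. The case $d_j\le-r$ is symmetric. □

## 3 Inequalities for iterated truncated convolutions

Let $\mathcal H$ be the class of finite, nonnegative, nondecreasing functions on $\mathbf R$, and let $\chi$ be the indicator function of $(0,\infty)$. Write $g\succeq h$ if $h\in\mathcal H$ and $g=\varphi h$ for some $\varphi\in\mathcal H$. Multiplication by $\chi$ preserves this relation.

For a measure $\kappa$, not necessarily finite, put $(\kappa*h)(w)=\int h(w-s)\,\kappa(ds)$. Call $\kappa$ *admissible* if $g\succeq h$ implies $\kappa*g\succeq\kappa*h$ whenever both convolutions are finite.

**Lemma 3.1.** *A measure $\kappa$ is admissible in each of the following cases:*

*(a) it is a point mass or has a logconcave density $k$;*

*(b) it is the sum of a nonnegative multiple of $\delta_0$ and a measure on $(0,\infty)$ with nonincreasing density $k$.*

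Part (a) is classical total positivity [8]. Part (b) is what handles shapes less than one.

*Proof.* Where $\kappa*h$ vanishes, so does $\kappa*(\varphi h)$, and we define their ratio as $0$ there. We must show that the ratio is nondecreasing. Since $\varphi=\int_0^\infty\mathbf 1_{\{\varphi>u\}}\,du$, it suffices to take $\varphi=\mathbf 1_U$, where $U$ is an upper half-line. Put $A=\kappa*(\mathbf 1_Uh)$ and $B=\kappa*(\mathbf 1_{U^c}h)$. We need

$$A(w)B(w')\le A(w')B(w),\qquad w<w'.\tag{10}$$

(a) A point mass only translates the functions. For logconcave $k$ and $x<x'$,

$$k(w-x')k(w'-x)\le k(w'-x')k(w-x).$$

Multiply by $h(x)h(x')$ and integrate over $x\notin U$, $x'\in U$.

(b) If $w\notin U$, then $A(w)=0$. If $w\in U$, then

$$B(w)=\int_{U^c}k(w-x)h(x)\,dx\ge B(w').$$

Also $A(w)\le A(w')$, because $\mathbf 1_Uh$ is nondecreasing. This proves (10). □

**Lemma 3.2.** *Let $\kappa$ be an admissible measure on $[0,\infty)$, let $\beta$ be a measure on $(-\infty,0]$, and let $f\in\mathcal H$. If $\kappa*f$, $\beta*f$ and $\kappa*\beta*f$ are finite, then*

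$$\kappa*\big(\chi\cdot(\beta*f)\big)\ \succeq\ \beta*\big(\chi\cdot(\kappa*f)\big).$$

*Proof.* By admissibility, the left side equals $\varphi\cdot(\kappa*\beta*f)$ with $\varphi\in\mathcal H$. It vanishes on $(-\infty,0]$, so we may replace $\varphi$ by $\chi\varphi$. The right side is in $\mathcal H$, and on $(0,\infty)$ it equals $\kappa*\beta*f$. □

For a function $F$ of $r$ variables, put

$$\Phi(t_0,t_1,\dots,t_r)=F(t_1-t_0,\dots,t_r-t_0).$$

Let $e_0,\dots,e_r$ be the unit vectors. The next lemma is the basic principle of L-convexity [14].

**Lemma 3.3.** *Let $F$ be positive and continuous on a convex set with nonempty interior. Suppose that*

$$\Phi(t+\varepsilon e_i)\,\Phi(t+\eta e_j)\le\Phi(t)\,\Phi(t+\varepsilon e_i+\eta e_j)\tag{11}$$

*for $0\le i<j\le r$ and $0<\varepsilon,\eta<1$, whenever the four points are interior to the domain of $\Phi$. Then $F$ is L-logconcave.*

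*Proof.* Convolve $\ln\Phi$ with a smooth probability density of small support, and let $H$ be the Hessian of the result. Its off-diagonal entries are nonnegative by (11). Its row sums are zero, because $\Phi$ is constant in the direction $(1,\dots,1)$. For similarly ordered $d,d'$ it follows that

$$d^THd'=-\sum_{i<j}H_{ij}(d_i-d_j)(d_i'-d_j')\le0 .$$

Integrate over the parallelogram spanned by $d,d'$, and let the support shrink. This gives (4) for interior points. For boundary points, contract the parallelogram toward an interior point and use continuity. □

Let $C_r=\{y\mid0\le y_1\le\dots\le y_r\}$ and $y_j^*=\min_{k\ge j}y_k$.

**Lemma 3.4.** *Let $F$ and its domain $D$ be as in one of Theorems 2.1–2.3. If $F$ is L-logconcave on $D\cap C_r$, then it is L-logconcave on $D$.*

*Proof.* The function $F$ is positive and nondecreasing. It is continuous, since the processes are continuous in probability and equality in any of the defining inequalities has probability zero.

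If $y\in D$, then $y^*\in D\cap C_r$. In the binomial case this holds because $y_j^*-y_{j-1}^*$ is either zero or at most $y_j-y_{j-1}$. In each of (6)–(8), inequality $k$ implies inequality $j\le k$ when both have the same argument. Hence $F(y)=F(y^*)$.

Apply the operation $*$ also to points $s,t$ in the domain of $\Phi$. Then $(s\wedge t)^*=s^*\wedge t^*$ and $(s\vee t)^*\ge s^*\vee t^*$, with equality in component $0$. The vectors $(t^*-s^*)\vee0$ and $(t^*-s^*)\wedge0$ are similarly ordered once their components with index $0$ are subtracted. Thus (4) on $D\cap C_r$ gives

$$\Phi(s)\Phi(t)=\Phi(s^*)\Phi(t^*)\le\Phi(s^*\wedge t^*)\Phi(s^*\vee t^*)\le\Phi(s\wedge t)\Phi(s\vee t).$$

This contains (11), and Lemma 3.3 applies. □

We now prove the general inequality.

**Theorem 3.1.** *Let $\kappa_\theta$, $\theta\ge0$, be locally finite admissible measures on $[0,\infty)$ with $\kappa_0=\delta_0$ and $\kappa_\theta*\kappa_{\theta'}=\kappa_{\theta+\theta'}$. Let $\mu_1,\dots,\mu_m$ be admissible. For $y\in C_m$ define*

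$$h_0=\chi,\qquad f_j=\mu_j*\kappa_{y_j-y_{j-1}}*h_{j-1},\qquad h_j=\chi f_j.\tag{12}$$

*Assume that all $f_j$ are finite and that $F(y)=f_m(0)$ is positive and continuous on $C_m$. Then $F$ is L-logconcave on $C_m$.*

*Proof.* We verify (11). First compare the recursions at $t$ and at $t+\varepsilon e_i$. For $i\ge1$, they differ only in whether the convolution with $\kappa_\varepsilon$ comes after or before the $i$th multiplication by $\chi$. Lemma 3.2 with $\beta=\delta_0$ gives

$$\kappa_\varepsilon*(\chi f_i)\succeq\chi\cdot(\kappa_\varepsilon*f_i).$$

For $i=0$ the corresponding relation is $\kappa_\varepsilon*\chi\succeq\chi$, which is clear.

From here on, both recursions apply the same operations, beginning with convolution by $\kappa_{t_{i+1}-t_i-\varepsilon}$. Each operation preserves $\succeq$. Therefore, if $h$ denotes the function $f_j$ at $t+\varepsilon e_i$, then $f_j$ at $t$ equals $\varphi h$ with $\varphi\in\mathcal H$.

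Suppose $j<m$. The operations from convolution by $\kappa_{t_{j+1}-t_j-\eta}$ onward, including the final evaluation, amount to integration against a measure $\sigma$. This measure is the same for all four points. Define a measure $\omega$ by

$$\int u\,d\omega=\int\chi\cdot\big(\kappa_\eta*(uh)\big)\,d\sigma .$$

Since $\kappa_\eta*(\chi uh)$ vanishes on $(-\infty,0]$, we have

$$\begin{aligned}\Phi(t)&=\textstyle\int\varphi\chi\,d\omega, &\Phi(t+\varepsilon e_i)&=\textstyle\int\chi\,d\omega,\\ \Phi(t+\eta e_j)&=\textstyle\int\varphi\,d\omega, &\Phi(t+\varepsilon e_i+\eta e_j)&=\textstyle\int d\omega .\end{aligned}$$

Now (11) is Chebyshev's inequality for the nondecreasing functions $\varphi$ and $\chi$.

If $j=m$, then $\Phi(t)=\varphi(0)\Phi(t+\varepsilon e_i)$, while

$$\Phi(t+\eta e_m)=\big(\kappa_\eta*(\varphi h)\big)(0)\le\varphi(0)\,\Phi(t+\varepsilon e_i+\eta e_m).$$

Again (11) follows, and Lemma 3.3 completes the proof. □

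In the next three proofs we take $\kappa_0=\delta_0$ and

$$\kappa_\theta(ds)=\frac{s^{\theta-1}}{\Gamma(\theta)}\,ds,\qquad s>0,\ \theta>0 .$$

These measures form a convolution semigroup. They are admissible by Lemma 3.1(a) for $\theta\ge1$ and by Lemma 3.1(b) for $\theta<1$. By Lemma 3.4 we need only consider $y\in C_r$.

*Proof of Theorem 2.1.* Put $\mu_j(ds)=e^s\,\mathbf P(-L_j\in ds)$ for $j\le r$, and $\mu_{r+1}(ds)=e^s\,ds$. These measures are admissible by Lemma 3.1(a).

Suppose a random variable has density $e^{-w}h(w)$. Adding an independent gamma variable of shape $\theta$ replaces $h$ by $\kappa_\theta*h$. Subtracting $L_j$ replaces $h$ by $\mu_j*h$. The variable $\gamma(1)$ has density $e^{-w}\chi(w)$. By induction, $e^{-w}h_j(w)$ is the density of $\gamma(y_j+1)-\Lambda_j$ restricted to the event that the first $j$ inequalities in (6) hold.

The functions $f_1,\dots,f_r$ are finite and have at most polynomial growth. Since $\int e^{-s}\kappa_\theta(ds)=1$,

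$$f_{r+1}(w)=e^w\int e^{-x}h_r(x)\,dx=e^wF(y_1,\dots,y_r).$$

Apply Theorem 3.1 with $m=r+1$, extending $y,d,d'$ by repeating their last components. □

*Proof of Theorem 2.2.* Let $\beta_u(ds)=e^s\,\mathbf P(-\rho\gamma'(u)\in ds)$. These measures form a convolution semigroup on $(-\infty,0]$, and $\beta_u$ is admissible for $u\ge1$. As in the preceding proof, $F(y)=\int e^{-w}h_r(w)\,dw$, where (12) is used with

$$\mu_k=\beta_{n_k-(y_k-y_{k-1})}.$$

These measures depend on $y$, so we verify (11) directly. The functions arising in the recursion are finite, since each has the form $\beta_u*\kappa_\theta*h$ with $h$ of polynomial growth and zero on $(-\infty,0]$.

For $i\ge1$, passing from $t$ to $t+\varepsilon e_i$ replaces the operation

$$f\mapsto\kappa_\varepsilon*\big(\chi\cdot(\beta_\varepsilon*f)\big)\qquad\text{by}\qquad f\mapsto\beta_\varepsilon*\big(\chi\cdot(\kappa_\varepsilon*f)\big)\tag{13}$$

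at stage $i$. For $i=0$ it replaces $\kappa_\varepsilon*\chi$ by $\beta_\varepsilon*\chi$. Increasing $t_j$ makes the replacement (13) at stage $j$, with $\eta$ in place of $\varepsilon$. This also holds for $j=r$, because both semigroups preserve $\int e^{-w}f(w)\,dw$.

The remaining operations are common to the four points. Between stages $k-1$ and $k$ they consist of a convolution with some $\kappa_\theta$ and one with $\beta_u$, where $u$ is the least of the four values of $n_k-(t_k-t_{k-1})$. By the definition of $D$ we have $u\ge1$, so these operations preserve $\succeq$.

At stage $i\ge1$, the two outputs in (13) are related by $\succeq$ according to Lemma 3.2. For $i=0$ we have $\kappa_\varepsilon*\chi\succeq\beta_\varepsilon*\chi$, since the right side is a positive constant on $(0,\infty)$. Hence the inputs to stage $j$ are $\varphi h$ if $t_i$ is unchanged and $h$ if it is increased, with $\varphi,h\in\mathcal H$.

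Let $R(w)$ be the probability that the random walk, leaving stage $j$ at position $w$, is positive at all later stages. Then $R\in\mathcal H$. Let $G$ and $L$ be independent and distributed as $\gamma(\eta)$ and $\rho\gamma'(\eta)$. For a walk entering stage $j$ at $w$, the probabilities of meeting this and all later constraints are, in the two versions,

$$R_1(w)=\mathbf E\,\chi(w-L)R(w-L+G),\qquad R_2(w)=\mathbf E\,\chi(w+G)R(w+G-L).$$

Since $\eta<1$, the density of $L$ is nonincreasing on $(0,\infty)$. Lemma 3.2, applied to the laws of $L$ and $-G$, gives $R_1=\psi R_2$ with $\psi\in\mathcal H$.

The four values of $\Phi$ are therefore the integrals of $\varphi\psi$, $\psi$, $\varphi$ and $1$ against $e^{-w}h(w)R_2(w)\,dw$. Chebyshev's inequality gives (11), and Lemma 3.3 applies. □

*Proof of Theorem 2.3.* Take $m=r+1$ and $\mu_j=\delta_{-q_j}$. Writing out (12) gives a Dirichlet integral:

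$$f_{r+1}(0)=\frac{\mathbf P\big(\gamma(y_j+1)>Q_j\,\gamma(y_{r+1}+1),\ j=1,\dots,r\big)}{\Gamma(y_{r+1}+1)} .$$

This is positive and continuous on $C_{r+1}$. Apply Theorem 3.1 with $y_{r+1}=n$ and $d_{r+1}=d'_{r+1}=0$. □

Theorem 3.1 also applies to the probability of staying below given levels. In that setting we can say exactly what property of the process is needed.

**Theorem 3.2.** *Let $Z$ be a subordinator without drift or killing, whose Lévy measure satisfies $\nu((0,\varepsilon))>0$ for every $\varepsilon>0$. The following are equivalent:*

*(a) $\nu$ has a nonincreasing density on $(0,\infty)$;*

*(b) for all $r$ and all $0<c_1\le\dots\le c_r$, the function*

$$G(y)=\mathbf P\big(Z(y_j)<c_j,\ j=1,\dots,r\big)$$

*is L-logconcave on $\mathbf R^r_+$.*

*Proof.* We use three standard facts [16]. First, $\mathbf P(Z(t)<c)>0$ for all $c>0$. Second, $Z(t)$ has no atoms if $t>0$ and $\nu$ is infinite. Third, $t^{-1}\mathbf P(Z(t)\in\cdot)$ converges weakly to $\nu$ away from the origin as $t\to0$.

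Assume (a), and let $\kappa_\theta$ be the law of $Z(\theta)$. If $\nu$ has finite mass $M$, then $\kappa_\theta$ is the limit in total variation of

$$\big((1-\theta M/n)\,\delta_0+(\theta/n)\,\nu\big)^{*n}.$$

These measures are admissible by Lemma 3.1(b). Monotonicity of the ratios passes to pointwise limits, so $\kappa_\theta$ is admissible.

If $\nu$ is infinite, replace its density by the minimum of the density and $n$. The corresponding laws converge weakly to $\kappa_\theta$, which has no atoms for $\theta>0$. Their convolutions with any $h\in\mathcal H$ therefore converge pointwise, and again $\kappa_\theta$ is admissible. In both cases $Z(t)$ has no atoms in $(0,\infty)$, so $G$ is continuous.

Take $m=r$, $c_0=0$ and $\mu_k=\delta_{c_{r-k}-c_{r-k+1}}$ in Theorem 3.1. Conditioning backward in time on $c_j-Z(y_j)$ gives, for $y\in C_r$,

$$G(y)=F(y_r-y_{r-1},\,y_r-y_{r-2},\dots,\,y_r-y_0).$$

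This substitution preserves similar ordering, so (4) holds on $C_r$. To extend it to $\mathbf R^r_+$, repeat the proof of Lemma 3.4 with $y_j^*=\max_{k\le j}y_k$. Now $G$ is nonincreasing, $(s\vee t)^*=s^*\vee t^*$ and $(s\wedge t)^*\le s^*\wedge t^*$.

Conversely, assume (b). Take $c_1<c_2<c_3<c_4$ and put $J=[c_1,c_2)$, $I=[c_3,c_4)$, $V=Z(t)$, $W=Z(2t)$. Inequality (5) at the points $(t,t,t,2t)$ and $(0,t,2t,2t)$ reduces to

$$\mathbf P(V<c_1,W<c_3)\,\mathbf P(V\in J,W\in I)\ \ge\ \mathbf P(V<c_1,W\in I)\,\mathbf P(V\in J,W<c_3).$$

Divide by $t^2$ and let $t\to0$. For levels outside a countable set we obtain

$$\int_J\nu(I-x)\,\nu(dx)\ge\nu(J)\,\nu(I).$$

As $I$ varies, this is an inequality between measures on $(c_2,\infty)$. Integrate a smooth function $\psi\ge0$ of compact support against both sides, and shrink $J$ to a point $x>0$ of the support of $\nu$. This gives

$$\int\psi(s+x)\,\nu(ds)\ge\int\psi\,d\nu\qquad\text{if }\operatorname{supp}\psi\subset(x,\infty).$$

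Such points $x$ can be taken arbitrarily small. Hence $\int\psi'\,d\nu\ge0$ for every smooth $\psi\ge0$ with compact support in $(0,\infty)$. So the distributional derivative of $\nu$ is nonpositive, which is (a). □

The gamma process has Lévy density $e^{-s}/s$. For it, Theorem 3.2 gives a logconcave interpolation of $\mathbf P(\xi\ge y)$ with Poisson terms, which is the probability needed when the $X_j$ are random supplies.

## 4 Examples

### 4.1 A production planning example

Let $X_1,X_2$ be independent Poisson variables with mean one, and let $p=0.89$. The marginal distributions force $y_1\ge2$ and $y_2\ge4$ for integer $y$. We have

$$F(2,4)=\tfrac{53}{8}e^{-2}\approx0.8966,\qquad F_1(2)F_2(4)=\tfrac{35}{2}e^{-3}\approx0.8713 .$$

Thus $(2,4)$ is the only minimal feasible plan. Problem (9) retains it, while the product constraint excludes it.

The loss grows with the number of periods. Let the $X_j$ be independent Poisson variables with mean $\lambda$, fix $p\ge1/2$, and minimize the total safety stock $\sum_j(y_j-j\lambda)$. By Kolmogorov's inequality, the plan

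$$y_j=\Big\lceil j\lambda+\sqrt{r\lambda/(1-p)}\,\Big\rceil$$

satisfies the joint constraint. Its safety stock is at most $r^{3/2}\sqrt{\lambda/(1-p)}+r$.

The product constraint implies $\sum_j(1-F_j(y_j))\le\ln(1/p)$. So at least $r/4$ indices $j\ge r/2$ have $F_j(y_j)\ge1-\delta$, where $\delta=4\ln(1/p)/r$, and all indices have $F_j(y_j)\ge1/2$. For fixed large $r$ and $\lambda\to\infty$, the central limit theorem shows that the safety stock is at least

$$(1-o(1))\,\frac r4\sqrt{r\lambda/2}\ z_\delta ,$$

where $z_\delta$ is the upper $\delta$-quantile of the standard normal distribution. Since $z_\delta\sim\sqrt{2\ln r}$, the product constraint can inflate the safety stock by an arbitrarily large factor.

### 4.2 Two counterexamples

Some restriction on the partial sums is necessary. Let $X_1,X_2,X_3$ be independent Poisson variables with mean $6$, and let $\xi=(X_1+X_2,\ X_2+X_3,\ X_1+X_3)$. The c.d.f. of $\xi$ at $(0,0,0)$, $(1,1,1)$ and $(2,2,2)$ equals $e^{-18}$ times $1$, $19$ and $397$, respectively. Since $19^2<397$, it has no logconcave interpolation.

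Convexity of the event alone does not give logconcavity in the shape parameters. As $\rho\to\infty$,

$$\mathbf P\big(\gamma(n)>\rho\gamma'(n)\big)\sim\binom{2n-1}{n}\rho^{-n}.$$

For $n=1,2,3$ the coefficients are $1,3,10$, and $3^2<10$. Thus the matrix form of Burridge's inequality can fail even for a half-plane.

## 5 Conclusion

For cumulative Poisson and geometric demands, the univariate interpolations used by Liu and Prékopa extend to a logconcave function on $\mathbf R^r_+$ that agrees with the joint c.d.f. at every lattice point. The product bound is then unnecessary, and the integer optimum of the penalized problem can be found near the continuous one. The same holds for multinomial demands on $[0,n]^r$.

For independent binomial demands, we have proved the result only with a common success probability and on the polyhedron of Theorem 2.2. We do not know whether (7) remains logconcave outside that polyhedron.

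## References

[1] M. Abdel-Hameed, A gamma wear process, *IEEE Transactions on Reliability*, **24** (1975), 152–153.

[2] R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **43** (1978), 183–185.

[3] J. Burridge, Some unimodality properties of likelihoods derived from grouped data, *Biometrika*, **69** (1982), 145–151.

[4] D. Dentcheva, A. Prékopa and A. Ruszczyński, Concavity and efficient points of discrete distributions in probabilistic programming, *Mathematical Programming*, **89** (2000), 55–77.

[5] H. Finner and M. Roters, Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons, *Statistica Sinica*, **7** (1997), 771–787.

[6] D. Halikias, B. Klartag and B. A. Slomka, Discrete variants of Brunn–Minkowski type inequalities, *Ann. Fac. Sci. Toulouse Math.*, **30** (2021), 267–279.

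[7] A. Ilienko, Continuous counterparts of Poisson and binomial distributions and their properties, arXiv:1303.5990 (2013).

[8] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[9] D. B. Karp, Normalized incomplete beta function: log-concavity in parameters and other properties, arXiv:1509.05120 (2015).

[10] B. Klartag and J. Lehec, Poisson processes and a log-concave Bernstein theorem, arXiv:1802.04176 (2018).

[11] J. Leake and M. Mohammadi Yekta, Log-concavity and approximate counting for totally unimodular polytopes, arXiv:2609.39917 (2026).

[12] T. Liu and A. Prékopa, Solution of probabilistic constrained stochastic programming problems with Poisson, binomial and geometric random variables, RUTCOR Research Report 29-2005, Rutgers University, 2005.

[13] S. Moriguchi and N. Tsuchimura, Discrete L-convex function minimization based on continuous relaxation, *Pacific Journal of Optimization*, **5** (2009), 227–236.

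[14] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[16] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[17] M. Shaked and J. G. Shanthikumar, On the first-passage times of pure jump processes, *Journal of Applied Probability*, **25** (1988), 501–509.
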